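# Almost sure central limit theorems for random ratios with non-convergent denominators, and applications to LSE for fractional Ornstein–Uhlenbeck processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a ratio $G_n/R_n$ obeys, whatever the dependence between its two terms, the almost sure limit theorem that independence would give. The numerator is assumed regular, which essentially means almost block independent in logarithmic time. The denominator is positive and tight in logarithmic average. The necessary and sufficient condition is that the denominator has dimension zero: for every $\varepsilon>0$, its Cesàro means up to time $n$ can be approximated from a deterministic list of $n^\varepsilon$ sequences. If the numerator has a Brownian scaling limit and the dimension is $h$, the limiting Kolmogorov error is at most $\sqrt{(h\log 2)/2}+3h/2$, and the coefficient of $\sqrt h$ is optimal. For the continuous-time least squares estimator of the ergodic fractional Ornstein–Uhlenbeck process, the criterion applies when $H\in(1/2,1)$ and the bound when $H\in(1/2,3/4]$.

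**Key words:** Almost sure limit theorem; Slutsky's lemma; coupling; entropy; least squares estimator; fractional Ornstein–Uhlenbeck process.

## 1 Introduction

The almost sure central limit theorem (ASCLT) is due to Brosamler [6], Schatte [21], and Lacey and Philipp [14]. Write
$$L_n(a_k)=\frac1{\log n}\sum_{k=1}^n\frac{a_k}{k},$$
and let $\phi$ be the standard normal distribution function. If $G_n$ is the standardized sum of $n$ i.i.d. square integrable variables, then almost surely $L_n(\mathbf 1_{\{G_k\le z\}})\to\phi(z)$ for all $z$. Berkes and Csáki [3] extended this to general functionals of independent variables. Functionals of Gaussian fields are treated by Bercu *et al.* [2] and, for non-central limits, by Azmoodeh and Nourdin [1].

Cénac and Es-Sebaiy [7] showed that the ASCLT passes from $G_n$ to $G_n/R_n$ when $R_n\to1$ almost surely, with no assumption on the joint law of the two sequences. Nourdin and Peccati [19] give an $L^2$ version for sums, and Wu [27] treats self-normalized statistics. In all these results the perturbation is asymptotically constant.

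We ask **for which denominators the dependence on the numerator is irrelevant**. Let $F$ be the limiting distribution function of $G_n$. Independence suggests that
$$\mathcal K_n:=\sup_{z\in\mathbb R}\Big|L_n\big(\mathbf 1_{\{G_k\le zR_k\}}-F(zR_k)\big)\Big|\xrightarrow[n\to\infty]{a.s.}0. \tag{1}$$
Given the laws of the sequences $G$ and $R$, when does (1) hold in *every* coupling?

Our first result answers this for regular numerators and logarithmically tight denominators, both defined in Section 2. We attach a number $\dim R$ to the law of $R$. Roughly, $\dim R\le h$ means that the Cesàro means of $R$ up to time $n$ are close to one of $n^{h+o(1)}$ sequences fixed in advance. Then (1) holds in every coupling if and only if $\dim R=0$ (Theorem 4).

Thus $R$ need not converge. It may be any stationary sequence, or $2+\sin(\xi\log n)$ with $\xi$ chosen after seeing all of $G$. It may not be a coin tossed afresh each time $\log n$ crosses an integer.

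Our second result measures the failure of (1). If the regular numerator has a Brownian scaling limit and the tight denominator has dimension $h$, then in every coupling, almost surely,
$$\limsup_{n\to\infty}\mathcal K_n\le\sqrt{\frac{\log2}{2}\,h}+\frac32h .$$
The constant $(\log 2)/2$ cannot be lowered (Theorem 6).

The closest earlier results come from ergodic theory. Furstenberg [10] proved that systems of zero entropy are disjoint from Bernoulli shifts. The theorems of Kamae and Weiss (see [13]) and of Rauzy [20] use zero entropy to characterize the selections and translations that preserve normal numbers, and Takahashi [23] gives algorithmic analogues. McGoff and Nobel [18, Theorem 4.7] show that a compact family of dynamical models has zero Gaussian mean width exactly when it has zero entropy.

Our sufficiency proof is a counting argument of the same kind. As far as we know, the new points are the necessity, for an arbitrary non-stationary law and from the behaviour of the ratio alone, and the sharp constant.

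We apply these results to the least squares estimators (LSE) of $\theta>0$ in the model $dX_t=-\theta X_t\,dt+dB_t$, where $B$ is a fractional Brownian motion with Hurst index $H$.

*In the continuous case*, the limit laws of the LSE were found by Hu and Nualart [11] and Hu *et al.* [12], and an ASCLT for $H\in(1/2,3/4)$ is proved in [7]. We show that the normalized error is a regular numerator for every $H\in(1/2,1)$, with a Brownian scaling limit when $H\le3/4$ (Theorem 11).

*In the discrete case*, with step $n^{-\alpha}$, we prove regularity for $H\in(1/2,3/4)$ and $\frac1{2H+1}<\alpha<\frac1{4H-1}$ (Theorem 12). The estimator has to be centered at a value other than $\theta$.

Section 2 introduces the dimension and the class of numerators. Section 3 states and proves the general theorems, and Section 4 deals with the estimators.

## 2 Preliminaries

We identify a sequence $\{a_k\}$ with the function $a(s)=a_{\lfloor e^s\rfloor}$, $s\ge0$. For a function $x$ on $[0,\infty)$, put
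$$M_T(x)=\frac1T\int_0^Tx(s)\,ds,\qquad [x]_T=M_T(|x|^2)^{1/2},\qquad [x]_\infty=\limsup_{T\to\infty}[x]_T .$$
For bounded sequences, $L_n(a_k)=M_{\log n}(a)+o(1)$. Processes are random elements of the Polish space $L^2_{\rm loc}([0,\infty);\mathbb R^d)$, and we identify $\mathbb C$ with $\mathbb R^2$. The norm of $L^p(\Omega)$ is written $\|\cdot\|_p$.

**Denominators.** Define
$$\mathcal Ax(s)=\int_0^se^{u-s}x(u)\,du .$$
For a bounded sequence, $\mathcal Aa(s)$ is the arithmetic mean of $a_1,\dots,a_{\lfloor e^s\rfloor}$ up to $O(e^{-s})$. Moreover,
$$x=\mathcal Ax+(\mathcal Ax)',\qquad [\mathcal Ax]_T\le[x]_T. \tag{2}$$

The *entropy* $\operatorname{ent}(z)$ of a bounded process $z$ is the least $h\in[0,\infty]$ with the following property. For every $\varepsilon>0$ there are deterministic sets $\mathcal C_m\subset L^2([0,m];\mathbb R^d)$, $m\in\mathbb N$, called *lists*, such that
$$\#\mathcal C_m\le e^{(h+\varepsilon)m}\ \text{ for large }m,\qquad \limsup_{m\to\infty}\ \inf_{c\in\mathcal C_m}[z-c]_m\le\varepsilon\quad\text{a.s.}$$
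For a random sequence $R$ with values in $S=(0,\infty)$ or $S=\mathbb R$, set
$$\dim R=\sup\big\{\operatorname{ent}(\mathcal A\psi(R)):\ d\ge1,\ \psi:S\to\mathbb R^d\text{ bounded and continuous}\big\}.$$
We call $R$ *tight* if the measures $L_n(\delta_{R_k})$, $n\ge2$, are almost surely tight in $S$. Both notions depend only on the law of $R$.

**Lemma 1.** *Linear combinations and finite vectors of processes of zero entropy have zero entropy. If $z^1,z^2,\dots$ have zero entropy, $z$ is bounded and $\inf_p[z-z^p]_\infty=0$ a.s., then $\operatorname{ent}(z)=0$.*

**Proof.** For the first claim, take sums and products of lists. For the second, take lists $\mathcal C^p_m$ for $z^p$ and $\varepsilon/2$, modified for small $m$ so that the bound on their size always holds. Then use $\bigcup_{p\le m}\mathcal C^p_m$. ∎

**Couplings.** Let $D(\xi,\eta)$ be the infimum of the $\varepsilon$ such that $[\xi-\eta]_\infty\le\varepsilon$ a.s. in *some* coupling of the processes $\xi$ and $\eta$. For complex processes $\xi$ and $Z$ with $|Z|\le1$, let $\beta(\xi,Z)$ be the least $b$ such that $\limsup_T|M_T(\xi Z)|\le b$ a.s. in *every* coupling.

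Two couplings with a common marginal can be realized on one probability space (the gluing lemma). Hence $D$ satisfies the triangle inequality, and
$$\beta(\xi,Z)\le\beta(\eta,Z)+D(\xi,\eta),\qquad \beta(a\xi+b\eta,Z)\le|a|\beta(\xi,Z)+|b|\beta(\eta,Z). \tag{3}$$
The second inequality holds for any joint law of $(\xi,\eta)$.

Let $\xi^{[\ell]}$ be the concatenation of independent copies of $\xi|_{[0,\ell)}$, and let $\mathcal W_2$ be the quadratic Wasserstein distance over $L^2[0,\ell]$. Coupling the blocks independently and applying the strong law gives
$$D(\xi^{[\ell]},\eta^{[\ell]})\le\ell^{-1/2}\,\mathcal W_2\big(\xi|_{[0,\ell]},\eta|_{[0,\ell]}\big). \tag{4}$$

For $k\in L^2(\mathbb R)$ put $\Gamma^k_s=\int k(s-u)\,dW_u$, where $W$ is a two-sided real or complex Brownian motion with $E|W_1|^2=1$.

**Lemma 2.** *We have $D(\Gamma^k,\Gamma^{k'})\le\|k-k'\|_{L^2(\mathbb R)}$, and $D(\Gamma^k,(\Gamma^k)^{[\ell]})\to0$ as $\ell\to\infty$.*

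**Proof.** The first claim follows from the ergodic theorem. For the second, when $s$ lies in the block $[j\ell,(j+1)\ell)$, replace the noise outside this block by an independent noise, using a new one for each $j$. This produces a copy of $(\Gamma^k)^{[\ell]}$. By the ergodic theorem, its squared distance to $\Gamma^k$ in the seminorm $[\cdot]_\infty$ is $2\int|k(x)|^2\min(1,|x|/\ell)\,dx$, which tends to $0$. ∎

**Numerators.** Let $Y=\{Y_s,\ s\in\mathbb R\}$ be a real stationary process with continuous paths. Assume that $Y_0$ is square integrable with a continuous distribution function $F$, and that $\bigcap_t\sigma(Y_s,\ s\le t)$ is trivial. We call $G=\{G_n\}$ *regular with limit $Y$* if
$$D(G,Y^{[\ell]})\xrightarrow[\ell\to\infty]{}0 .$$
This is a non-stationary form of Shields' almost block independence [22].

The main example of a limit is the centered stationary Gaussian process $U^\kappa$ with covariance $e^{-\kappa|s|/2}$, where $\kappa>0$. Since $U^1_s$ can be written as $e^{-s/2}W_{e^s}$, the case $Y=U^1$ is what we called a Brownian scaling limit. Standardized i.i.d. sums with a moment of order greater than $2$ are regular with limit $U^1$, by strong approximation [17] and Lemma 2.

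**Lemma 3.** *Let $G$ be regular with limit $Y$, and let $f:\mathbb R\to\mathbb R^d$ be bounded with finitely many discontinuities. Then $D(f(G),f(Y)^{[\ell]})\to0$, and $M_T(f(G))\to Ef(Y_0)$ a.s. If $Y=U^\kappa$, then $D(f(G),f(Y))=0$.*

**Proof.** Let $\omega_\delta(y)$ be the oscillation of $f$ on $(y-\delta,y+\delta)$. Then $|f(x)-f(y)|\le\omega_\delta(y)+2\sup|f|\,|x-y|/\delta$. The strong law gives
$$D(f(G),f(Y)^{[\ell]})\le\|\omega_\delta(Y_0)\|_2+2\delta^{-1}\sup|f|\;D(G,Y^{[\ell]}).$$
Letting $\ell\to\infty$ and then $\delta\to0$ proves the first claim. The second follows from the strong law for $f(Y)^{[\ell]}$. If $Y=U^\kappa$, then $D(G,Y)=0$ by Lemma 2, and the displayed inequality holds with $Y$ in place of $Y^{[\ell]}$ by the ergodic theorem. ∎

## 3 Almost sure central limit theorems

**Theorem 4.** *Let $G$ be regular and let $R$ be a tight sequence with values in $(0,\infty)$. The following are equivalent.*

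*(i) $\dim R=0$.*

*(ii) In every coupling of $G$ and $R$, almost surely, for all bounded continuous $\Phi$ on $\mathbb R\times(0,\infty)$,*
$$L_n\Big(\Phi(G_k,R_k)-\int\Phi(x,R_k)\,dF(x)\Big)\to0 .$$

*(iii) In every coupling of $G$ and $R$, the convergence (1) holds.*

**Theorem 5.** *Let $G$ be regular and let $R$ be a tight real sequence. Then $\dim R=0$ if and only if, in every coupling, almost surely,*
$$\sup_z\big|L_n\big(\mathbf 1_{\{G_k+R_k\le z\}}-F(z-R_k)\big)\big|\to0 .$$

**Theorem 6.** *Let $G$ be regular with limit $U^\kappa$.*

*(a) If $R$ is tight in $(0,\infty)$ and $\dim R\le\kappa h$, then in every coupling, almost surely,*
$$\limsup_{n\to\infty}\mathcal K_n\le\sqrt{\frac{\log2}2\,h}+\frac32h .$$

*(b) Let $c<\sqrt{(\log2)/2}$. For every sufficiently small $h>0$ there is a positive two-valued sequence $R$, which is a function of $G$, such that $\dim R\le\kappa h$ and $\liminf_n\mathcal K_n\ge c\sqrt h$ a.s.*

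**Remark 7.** The following sequences have dimension zero.

- Sequences for which $\frac1n\sum_{k\le n}\delta_{R_k}$ converges a.s. to a possibly random probability measure on $S$. To see this, apply Lemma 1 with constant processes $z^p$. This class contains all a.s. convergent sequences and all stationary sequences.
- Deterministic sequences. By Fubini's theorem, (1) therefore holds whenever a tight $R$ is independent of a regular $G$.
- The sequence $2+\sin(\xi\log n)$, for any real random variable $\xi$. Approximate $\xi$ in $m^{-2}\mathbb Z\cap[-m,m]$.

Now let $u_0,u_1,\dots$ be independent and uniform on $\{1,2\}$. The sequences $\{u_n\}$ and $\{u_{\lfloor\log n\rfloor}\}$ have the same marginals and the same almost sure limit law. The first has dimension $0$, while a count of Hamming balls shows that the second has dimension $\log2$.

The three theorems rest on two lemmas. For $t\in[-\infty,\infty]$ put
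$$b_t(x)=\mathbf 1_{\{x\le t\}}-\phi(t),\qquad f_t=b_t-\tfrac12b_0 .$$

**Lemma 8.** *Let $G$ be regular with limit $Y$. Let $f:\mathbb R\to\mathbb C$ be bounded with finitely many discontinuities, and assume $Ef(Y_0)=0<E|f(Y_0)|^2$. Then, for every complex process $Z$ with $|Z|\le1$,*
$$\beta(f(G),Z)=0\iff\operatorname{ent}(\mathcal AZ)=0 .$$

**Lemma 9.** *Let $s\mapsto V_s$ be a deterministic step function with values in the convex hull of the functions $\pm f_t$. Then, for all $T,x>0$,*
$$P\Big(\frac1T\int_0^TV_s(U^\kappa_s)\,ds>\sqrt{\frac{\log2}2\,x}+\frac32x\Big)\le e^{-\kappa xT}.$$

**Proof of Lemma 8.** Write $z=\mathcal AZ$ and $\eta=f(Y)$.

*Step 1: sufficiency.* Assume $\operatorname{ent}(z)=0$. By Lemma 3 and (3), it is enough to prove that $\beta(\xi,Z)=0$ for every bounded process $\xi$ with i.i.d. centered blocks of length $\ell$.

By (3) and (4), we may replace each block by its projection on finitely many of the functions $\sin(\pi js/\ell)$. Then $\xi$ is Lipschitz, and $\zeta=\xi-\xi'$ has independent centered blocks and is bounded by a constant $K$. Integrating by parts with (2),
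$$M_T(\xi Z)=M_T(\zeta z)+O(1/T).$$
Take lists $\mathcal C_m$ for $z$ and $\varepsilon$, truncated so that $|c|\le1$. Hoeffding's inequality gives
$$P(|M_m(\zeta c)|>b)\le4e^{-c_0b^2m},\qquad m\ge\ell,$$
where $c_0=c_0(K,\ell)>0$. Choose $b=\sqrt{2\varepsilon/c_0}$, sum over $c\in\mathcal C_m$ and apply the Borel–Cantelli lemma. In any coupling, $\limsup_m|M_m(\zeta z)|\le b+K\varepsilon$ a.s. Let $\varepsilon\to0$.

In the remaining steps we assume $\beta(f(G),Z)=0$.

*Step 2: passage to a Gaussian process.* The process $\eta$ is stationary, centered, nonzero and mean-square continuous. It is purely nondeterministic, because the remote past of $Y$ is trivial. Such a process has a spectral density which is positive almost everywhere [8, Chapter XII]. Hence there is $g\in L^2(\mathbb R;\mathbb C)$, with $\hat g\ne0$ a.e., such that $\Gamma^g$, driven by a complex Brownian motion, has covariance $E(\eta_s\overline{\eta_t})$. We claim that
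$$\beta(\Gamma^g,Z)=0. \tag{5}$$

Fix $\ell$ and $\delta>D(f(G),\eta^{[\ell]})$. Let $(\xi^j,\eta^j)$, $j\ge1$, be independent copies of a coupling of $f(G)$ and $\eta^{[\ell]}$ in which $e^j=\xi^j-\eta^j$ satisfies $[e^j]_\infty\le\delta$.

By Step 1, $M_T(e^jx)\to0$ a.s. for each bounded deterministic function $x$. By Fubini's theorem, $M_T(e^j\overline{e^{j'}})\to0$ a.s. for $j\ne j'$. Consequently, with $\mathrm i=\sqrt{-1}$,
$$\Big[N^{-1/2}\sum_{j=1}^N\mathrm i^je^j\Big]_\infty\le\delta\qquad\text{for every }N .$$
By (3), $\beta(N^{-1/2}\sum_j\mathrm i^j\xi^j,Z)=0$, and therefore
$$\beta\Big(N^{-1/2}\sum_{j=1}^N\mathrm i^j\eta^j,\ Z\Big)\le\delta .$$

Let $N\to\infty$ along multiples of $4$, grouping the terms by four. The factors $\mathrm i^j$ cancel the pseudo-covariance $E(\eta_s\eta_t)$. By the central limit theorem in Hilbert space, a block of the last process converges in law to $\Gamma^g|_{[0,\ell]}$. The second moments agree, so the convergence holds in $\mathcal W_2$.

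By (3) and (4), $\beta((\Gamma^g)^{[\ell]},Z)\le\delta$. Letting $\ell\to\infty$ and using Lemmas 2 and 3 proves (5).

*Step 3: passage to white noise.* By (3) and Lemma 2, the set $\{k:\beta(\Gamma^k,Z)=0\}$ is a closed subspace of $L^2(\mathbb R;\mathbb C)$. It is translation invariant, since translating $k$ does not change the law of $\Gamma^k$. It contains $g$, whose translates span a dense subspace because $\hat g\ne0$ a.e. So it is the whole space.

Take $k(x)=e^x\mathbf 1_{\{x<0\}}$. Since $\Gamma^k$ and its conjugate have the same law, (3) gives $\beta(J,Z)=0$, where $J_s=\int_s^\infty e^{s-u}dW_u$ and $W$ is now a real Brownian motion. Treating real and imaginary parts separately, we may assume that $Z$ is real.

We have $dJ=J\,ds-dW$ and $dz=(Z-z)\,ds$. Pathwise integration by parts yields
$$\int_0^TJZ\,ds=\int_0^Tz\,dW+J_Tz_T .$$
As $J_T=o(T)$ a.s., we conclude that
$$\frac1T\int_0^Tz\,dW\to0\quad\text{a.s., in every coupling of $Z$ with a Brownian motion }W. \tag{6}$$

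*Step 4: the innovation coupling.* Let $W'$ be a Brownian motion independent of $Z$, and set
$$O_t=\int_0^tz_s\,ds+W'_t,\qquad \hat z_t=E(z_t\mid O_s,\ s\le t),\qquad W_t=O_t-\int_0^t\hat z_s\,ds .$$
We use two classical facts of filtering theory [16, Chapter 7]. First, $W$ is a Brownian motion in the filtration of $O$. Second, the law $\bar P$ of $O$ has density $\exp(\int_0^m\hat z\,dO-\frac12\int_0^m\hat z^2ds)$ with respect to Wiener measure on $[0,m]$.

Since $dW=(z-\hat z)\,ds+dW'$,
$$\int_0^Tz\,dW=\int_0^T(z-\hat z)^2ds+\int_0^T\hat z\,dW+\int_0^T(z-\hat z)\,dW' .$$
The last two terms are martingales with brackets at most $4T$, in the filtration of $O$ and in that of $W'$ enlarged by $Z$, respectively. So they are $o(T)$ a.s., and (6) forces
$$[z-\hat z]_\infty=0\quad\text{a.s.} \tag{7}$$
Let $P_x$ be the law of $O$ given $z=x$. By Girsanov's theorem and (7),
$$\log\frac{dP_z}{d\bar P}\Big|_{[0,m]}(O)=\int_0^m(z-\hat z)\,dW'+\frac12\int_0^m(z-\hat z)^2ds=o(m)\quad\text{a.s.} \tag{8}$$
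The identity in (8) is the pathwise form of Duncan's formula [9, 26].

*Step 5: construction of the lists.* Fix $\varepsilon>0$. By (7) and (8), for almost every value $x$ of $z$ and all large $m$,
$$P_x\Big([x-\hat z]_m\le\frac\varepsilon2,\ \ \frac{dP_x}{d\bar P}\Big|_{[0,m]}\le e^{\varepsilon m/2}\Big)\ge\frac12 .$$
This event depends only on $O|_{[0,m]}$, so its $\bar P$-probability is at least $\frac12e^{-\varepsilon m/2}$. Hence, almost surely, $z|_{[0,m]}$ eventually belongs to the deterministic set
$$\mathcal B_m=\big\{x\in L^2[0,m]:\ \bar P([x-\hat z]_m\le\varepsilon/2)\ge e^{-\varepsilon m}\big\}.$$
Points of $\mathcal B_m$ at mutual distances greater than $\varepsilon$ define disjoint events, so there are at most $e^{\varepsilon m}$ of them. A maximal family of such points is the required list. Thus $\operatorname{ent}(z)=0$. ∎

**Proof of Lemma 9.** After a time change we may take $\kappa=1$. Write $U=U^1$, and let $\mathcal L=\frac12(\partial_x^2-x\partial_x)$ act on $L^2(d\phi)$. For centered $f,g$ put
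$$\sigma(f,g)=\int_{\mathbb R}E\big(f(U_0)g(U_s)\big)\,ds=2\langle f,(-\mathcal L)^{-1}g\rangle .$$

*Step 1: a variance inequality.* We prove that
$$\sigma(b_0,b_0)=\log2,\qquad \sigma(f_t,f_t)\le\tfrac14\log2\quad\text{for all }t. \tag{9}$$
The derivative of the bivariate normal distribution function with respect to the correlation $\rho$ is its density $\varphi_\rho$. Substituting $\rho=\sin y$ and writing $w(y)=-\log\sin y$, we get
$$\sigma(b_t,b_u)=4\int_0^1\varphi_\rho(t,u)\log\frac1\rho\,d\rho=\frac2\pi\int_0^{\pi/2}w(y)\exp\Big(-\frac{t^2-2tu\sin y+u^2}{2\cos^2y}\Big)dy .$$
At $t=u=0$ this equals $\log2$, which also settles the case $t=\pm\infty$. For finite $t$ we have $\sigma(f_t,f_t)=\frac14\log2+\sigma(b_t,b_t)-\sigma(b_t,b_0)$. It remains to show that, for $\tau=t^2>0$,
$$I:=\int_0^{\pi/2}w\,\big(e^{-\tau A_1}-e^{-\tau A_2}\big)\,dy\ge0,\qquad A_1=\frac1{2\cos^2y},\quad A_2=\frac1{1+\sin y}.$$
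We can write
$$I=\tau\int_0^\infty e^{-\tau x}\mu(x)\,dx,\qquad \mu(x)=\int_0^{\pi/2}w\,\big(\mathbf 1_{\{A_1\le x\}}-\mathbf 1_{\{A_2\le x\}}\big)\,dy .$$
The function $\mu$ vanishes for $x\le\frac12$ and is negative for $x\ge1$. For $x=1/(2\cos^2a)$ with $0\le a\le\pi/4$,
$$\mu(x)=\int_0^aw\,dy-\int_{\pi/2-2a}^{\pi/2}w\,dy .$$
This vanishes at $a=0$ and is concave in $a$, because $w$ decreases. So there is $x_0$ such that $\mu\ge0$ before $x_0$ and $\mu\le0$ after it. Therefore
$$I\ge\tau e^{-\tau x_0}\int_0^\infty\mu\,dx=\tau e^{-\tau x_0}\int_0^{\pi/2}w\,(A_2-A_1)\,dy .$$
Integrate by parts, using the primitives $\frac12\tan y$ of $A_1$ and $1+\tan y-\sec y$ of $A_2$. This gives $\int wA_1=\pi/4$ and $\int wA_2=\pi/2-\log2$. Since $\pi/4>\log2$, we obtain (9).

*Step 2: the exponential bound.* We follow the spectral method of Lezaud [15]. Inspecting the three values of $f_t$ shows that $|f_t|\le3/4$. By convexity, each $V=V_s$ is centered and satisfies $|V|\le3/4$ and $\sigma(V,V)\le\sigma_0^2:=\frac14\log2$.

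Let $g=a+g_0$ have norm one in $L^2(d\phi)$, where $a$ is constant and $g_0$ is centered. Put $\mathcal E=\langle g,-\mathcal Lg\rangle$, so that $\mathcal E\ge\frac12\langle g_0,g_0\rangle$. For $0<\tau<2/3$,
$$\langle g,(\mathcal L+\tau V)g\rangle=2a\tau\langle V,g_0\rangle+\tau\langle Vg_0,g_0\rangle-\mathcal E\le\tau\sigma_0\sqrt{2\mathcal E}-\big(1-\tfrac32\tau\big)\mathcal E\le\Lambda(\tau),$$
where
$$\Lambda(\tau)=\frac{\tau^2\sigma_0^2}{2(1-\frac32\tau)}.$$
The self-adjoint operator $e^{u(\mathcal L+\tau V)}$ therefore has norm at most $e^{u\Lambda(\tau)}$. Applying the Feynman–Kac formula on each interval where $V_s$ is constant, we get
$$E\exp\Big(\tau\int_0^TV_s(U_s)\,ds\Big)\le e^{T\Lambda(\tau)} .$$
Markov's inequality finishes the proof, since $\inf_\tau(x+\Lambda(\tau))/\tau=\sigma_0\sqrt{2x}+\frac32x$. ∎

**Proof of Theorem 4.** By Lemma 3 and the tightness of $R$, the measures $\pi_n=L_n(\delta_{(G_k,R_k)})$ are a.s. tight. We argue along subsequences on which they converge, and call $\nu$ the second marginal of the limit.

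(i)⇒(ii). By Lemma 8, almost surely,
$$L_n\Big(\Big(f(G_k)-\int f\,dF\Big)\psi(R_k)\Big)\to0$$
for all $f$ and $\psi$ in countable dense families of continuous functions with compact support. So each limit of $\pi_n$ has the form $dF\otimes\nu$, which gives (ii).

(ii)⇒(iii). Along the subsequence, both distribution functions in (1) converge weakly to $z\mapsto\int F(zr)\,\nu(dr)$. This function is continuous, so the convergence is uniform.

(iii)⇒(i). Fix $t\ne0$, and put $\chi(x)=|x|^{\mathrm it}$ with $\chi(0)=0$. By (iii), the two distributions in (1) have the same atomless limit along the subsequence. Integrate $\chi$ against both and use $\chi(x/r)=\chi(x)r^{-\mathrm it}$. In every coupling we obtain
$$L_n\big(f(G_k)R_k^{-\mathrm it}\big)\to0\quad\text{a.s.},\qquad f=\chi-\int\chi\,dF .$$
Every coupling of $f(G)$ and $R^{-\mathrm it}$ extends to a coupling of $G$ and $R$, so $\beta(f(G),R^{-\mathrm it})=0$. The level sets of $\chi$ are countable and $F$ is continuous, so $E|f(Y_0)|^2>0$. Lemma 8 gives $\operatorname{ent}(\mathcal AR^{-\mathrm it})=0$, and this is trivially true for $t=0$ too.

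Let $\psi:(0,\infty)\to\mathbb R$ be bounded and continuous. Choose uniformly bounded trigonometric polynomials $P_p$ such that $|P_p(y)-\psi(e^y)|\le1/p$ for $|y|\le p$. By tightness, $[\psi(R)-P_p(\log R)]_\infty\to0$ a.s. Then (2) and Lemma 1 give $\operatorname{ent}(\mathcal A\psi(R))=0$. Lemma 1 extends this to vector-valued $\psi$. ∎

**Proof of Theorem 5.** Repeat the previous proof with $x+r$ in place of $x/r$, with $\chi(x)=e^{\mathrm itx}$, and with trigonometric polynomials in $R$. ∎

**Proof of Theorem 6.** Write $U=U^\kappa$.

(a) Fix $z\in\mathbb R$ and an integer $p\ge1$. For $0\le j\le p$, let
$$t_j=\phi^{-1}(j/p),\qquad \psi_j(r)=\big(1-|p\phi(zr)-j|\big)_+,$$
and set $t_{-1}=-\infty$, $t_{p+1}=\infty$. We have $\sum_j\psi_j=1$ and $\sum_jj\psi_j(r)=p\phi(zr)$. Moreover $t_{j-1}\le zr\le t_{j+1}$ whenever $\psi_j(r)>0$. Hence
$$\sum_j\psi_j(r)\,b_{t_{j-1}}-\frac1p\le b_{zr}\le\sum_j\psi_j(r)\,b_{t_{j+1}}+\frac1p. \tag{10}$$
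Let $Z=(\psi_j(R))_j$, which takes its values in the simplex. Let $\mathbf f$ be either $(f_{t_{j+1}})_j$ or $(-f_{t_{j-1}})_j$. We claim that
$$\limsup_{T\to\infty}M_T\big(Z\cdot\mathbf f(G)\big)\le\sqrt{\frac{\log2}2\,h}+\frac32h\quad\text{a.s.} \tag{11}$$
By Lemma 3 and the gluing lemma, it suffices to prove this with $U$ in place of $G$, in an arbitrary coupling.

Let $\rho$ be a smooth probability density supported in $(0,\delta)$. Put $Z^\delta=\rho*Z$, where $Z=0$ at negative times. Moving the convolution onto $\mathbf f(U)$ and applying the ergodic theorem, we get
$$\limsup_T\big|M_T\big((Z-Z^\delta)\cdot\mathbf f(U)\big)\big|\le\sup_{0\le u\le\delta}\|\mathbf f(U_u)-\mathbf f(U_0)\|_2 .$$
The right side tends to $0$ with $\delta$.

By (2), $Z^\delta=(\rho+\rho')*\mathcal AZ$. This convolution is bounded for $[\cdot]_m$ uniformly in $m$, so $\operatorname{ent}(Z^\delta)\le\kappa h$. Take lists $\mathcal C_m$ for $Z^\delta$ and $\varepsilon$. Since $Z^\delta(s)$ lies in the simplex for $s\ge\delta$, approximation and projection allow us to choose lists of simplex-valued step functions.

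Apply Lemma 9 to $V_s=c(s)\cdot\mathbf f$ for each $c\in\mathcal C_m$, with $T=m$ and $x=h+2\varepsilon/\kappa$. The sum of the probabilities is at most $e^{-\varepsilon m}$ for large $m$. By the Borel–Cantelli lemma,
$$\limsup_TM_T\big(Z^\delta\cdot\mathbf f(U)\big)\le\sqrt{\frac{\log2}2\,x}+\frac32x+\varepsilon\sup|\mathbf f|\quad\text{a.s.}$$
Letting $\varepsilon\to0$ and then $\delta\to0$ proves (11).

Since $M_T(b_0(G))\to0$, we may replace each $f_t$ by $b_t$ in (11). Using (10) and letting $p\to\infty$, we obtain the required bound on $\limsup_n|L_n(b_{zR_k}(G_k))|$, a.s. for all rational $z$. Along any subsequence on which $L_n(\delta_{R_k})$ converges, $L_n(\phi(zR_k))$ converges uniformly to a continuous distribution function. Monotonicity then makes the bound uniform in $z$.

(b) Let $r_1,\dots,r_N$ be the first $N\ge2$ Rademacher functions on $[0,1)$, and let $\ell=(\log N)/(\kappa h)$. On the block $[i\ell,(i+1)\ell)$, define $\epsilon(i\ell+s)=r_j(s/\ell)$, where $j$ is the first index that maximizes
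$$\int_0^\ell r_j(s/\ell)\,b_0\big(G(i\ell+s)\big)\,ds .$$
For $K>1$, set $R_k=K^{-\epsilon(\log k)}$. On $[0,m]$ this sequence has at most $Ne^{\kappa hm}$ possible trajectories, so $\dim R\le\kappa h$.

The maximum above is a Lipschitz function of the block of $b_0(G)$ for the $L^1$ norm. By Lemma 3 and the ergodic theorem,
$$M_T\big(\epsilon\,b_0(G)\big)\xrightarrow{a.s.}\Theta:=E\max_{j\le N}\frac1\ell\int_0^\ell r_j(s/\ell)\,b_0(U_s)\,ds .$$
Outside a set of times of finite measure, $b_R(G)$ differs from $\frac{1+\epsilon}2b_0(G)$ by at most $|b_{1/K}-b_0|(G)+|b_K|(G)$. Taking $z=1$ in (1), we get
$$\liminf_n\mathcal K_n\ge\frac\Theta2-\int\big(|b_{1/K}-b_0|+|b_K|\big)\,d\phi .$$
The integral tends to $0$ as $K\to\infty$.

Let $h\to0$ with $N$ fixed. By (9) and the functional central limit theorem for additive functionals of $U$ [4], the variables $\sqrt{\kappa/\ell}\int_0^\ell r_j(s/\ell)b_0(U_s)\,ds$ converge jointly to $\sqrt{\log2}\,\gamma_j$, where the $\gamma_j$ are independent standard normal variables. They are also bounded in $L^2$. Hence
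$$\frac{\Theta}{2\sqrt h}\longrightarrow\frac{\sqrt{\log2}}2\cdot\frac{E\max_{j\le N}\gamma_j}{\sqrt{\log N}} .$$
This limit tends to $\sqrt{(\log2)/2}$ as $N\to\infty$. It remains to choose $N$ large, then $h$ small, then $K$ large. ∎

## 4 Application to LSE for fractional Ornstein–Uhlenbeck process

Let $\theta>0$ and $H\in(1/2,1)$, and let $X$ solve
$$X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t .$$
Then $X_t=X^\circ_t-e^{-\theta t}X^\circ_0$, where $X^\circ$ is the stationary solution. The Mandelbrot–Van Ness representation of $B$ gives
$$X^\circ_t=\int_{-\infty}^tg(t-x)\,dW_x,\qquad g(x)=c_H\mathbf 1_{\{x>0\}}\int_0^xe^{-\theta(x-y)}y^{H-3/2}dy .$$
For $x>0$ we have $0\le g(x)\le C(1+x)^{H-3/2}$, and $g(x)\sim cx^{H-3/2}$ at infinity. So the covariance $r$ of $X^\circ$ satisfies $0<r(t)\le C|t|^{2H-2}$ and $r(t)\sim c'|t|^{2H-2}$. Put $\lambda=r(0)=\theta^{-2H}H\Gamma(2H)$, and
$$Q_t=\int_0^t\big((X_s^\circ)^2-\lambda\big)\,ds,\qquad v_t^2=EQ_t^2=2\iint_{[0,t]^2}r(y-y')^2\,dy\,dy' .$$
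The function $v_t$ is increasing and regularly varying with index $H'=\max(\frac12,2H-1)$. For $t\ge1$,
$$v_t^2\asymp t\int_1^{t+1}y^{4H-4}dy. \tag{12}$$
Let $\mathcal Z$ be a Brownian motion if $H\le3/4$, and the standard Rosenblatt process of index $H'$ if $H>3/4$. Set $Y^H_s=e^{-H's}\mathcal Z(e^s)$. Thus $Y^H=U^1$ in law when $H\le3/4$.

**Theorem 10.** *For $H\in(1/2,1)$ and $\kappa>0$, the sequence $G_n=Q_{n^\kappa}/v_{n^\kappa}$ is regular with limit $Y_s=Y^H_{\kappa s}$.*

**Proof.** The process $Y$ is stationary and continuous. Its marginal is a nonzero element of the first or second Wiener chaos, so it has no atoms and has all moments. On $[0,1]$, the process $\mathcal Z$ has a version adapted to a Brownian filtration [25]. By Blumenthal's law, the remote past of $Y$ is trivial.

*Convergence of blocks.* The finite-dimensional distributions of $\{Q_{ta}/v_t\}_{a>0}$ converge to those of $\mathcal Z$. This is classical [5, 24], and we recall the reason. The variable $Q_t$ is the double Wiener integral of
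$$q_t(x,x')=\int_0^tg(y-x)g(y-x')\,dy .$$
If $H\le3/4$, the covariances converge, by stationarity of the increments and regular variation. The operator with kernel $q_t$ has norm at most $\int_{-t}^tr=o(v_t)$, so every linear combination is asymptotically normal. If $H>3/4$, dominated convergence shows that $t^{2-2H}q_{ta}(tx,tx')$ converges in $L^2(\mathbb R^2)$ to a positive multiple of the Rosenblatt kernel $\int_0^a(y-x)_+^{H-3/2}(y-x')_+^{H-3/2}dy$.

Since $\|Q_{ta}-Q_{ta'}\|_2=v_{t|a-a'|}$, approximation by step functions gives convergence in law in $L^2[0,\ell]$. The fourth moments are bounded by hypercontractivity. Hence, for each $\ell$,
$$\mathcal W_2\big(G(t+\cdot)|_{[0,\ell]},\ Y|_{[0,\ell]}\big)\xrightarrow[t\to\infty]{}0. \tag{13}$$

*Localization.* For $t\ge1$, let
$$w_t(x)=\int q_t(x,x')^2dx'=\iint_{[0,t]^2}g(y-x)g(y'-x)r(y-y')\,dy\,dy' .$$
For every $x$, by (12),
$$w_t(x)\le C\iint_{[1,t+1]^2}(yy')^{H-3/2}|y-y'|^{2H-2}dy\,dy'\le C\int_1^{t+1}y^{4H-4}dy\le\frac{Cv_t^2}t .$$
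For $|x|\ge t$ we also have $w_t(x)\le C|x|^{2H-3}t^{2H}$. Since $t^{4H-2}\le Cv_t^2$, the integral of $w_t$ outside $\{t/a\le|x|\le at\}$ is at most $Cv_t^2a^{2H-2}$ for $a\ge1$.

For an interval $I$, let $\mathcal F_I$ be generated by the noise $dW$ on $\{x:\kappa^{-1}\log|x|\in I\}$. Conditioning on $\mathcal F_I$ restricts both variables of the kernel to this set. Using hypercontractivity again, we obtain
$$\|G(s)-E(G(s)\mid\mathcal F_I)\|_4\le Ce^{-\gamma\operatorname{dist}(s,I^c)},\qquad\gamma=\kappa(1-H). \tag{14}$$

*Coupling.* Let $I_i=[i\ell,(i+1)\ell)$, and put $G^*(s)=E(G(s)\mid\mathcal F_{I_i})$ for $s\in I_i$. By (14), the errors $e_i=\int_{I_i}|G-G^*|^2ds$ satisfy $\|e_i\|_2\le C_0$, where $C_0$ does not depend on $\ell$.

For $i<j$, cut the line halfway between $I_i$ and $I_j$. In $e_i$ and $e_j$, replace $G$ by its conditional expectation given the corresponding half-line. The resulting variables are independent, so (14) gives
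$$|\operatorname{Cov}(e_i,e_j)|\le C_\ell\,e^{-\gamma\ell(j-i)/2}.$$
The strong law for variables with summable covariances yields $[G-G^*]_\infty^2\le C_0/\ell$.

The blocks of $G^*$ are independent. By (13), their $\mathcal W_2$-distance to $Y|_{[0,\ell]}$ is at most $\sqrt{C_0}+o(1)$ as $i\to\infty$. Couple them optimally and independently with copies of $Y|_{[0,\ell]}$. The fourth moments are bounded, so Kolmogorov's strong law gives $D(G^*,Y^{[\ell]})\le\sqrt{C_0/\ell}$. Thus $D(G,Y^{[\ell]})\le2\sqrt{C_0/\ell}$. ∎

A regular sequence satisfies $[G]_\infty<\infty$ a.s. Therefore any sequence which a.s. has the form
$$\frac{G_n+o(1)}{1+o(1)} \tag{15}$$
is at $D$-distance $0$ from $G$, and is regular with the same limit.

Below, $O_*(a_n)$ denotes a term whose $L^p$ norm is $O(a_n)$ for every finite $p$. If $a_n=O(n^{-\delta})$ for some $\delta>0$, such a term tends to $0$ a.s. by the Borel–Cantelli lemma.

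### 4.1 Continuous case

The LSE of [11] is
$$\widehat\theta_t=\theta-\frac{\int_0^tX_s\,\delta B_s}{\int_0^tX_s^2\,ds},$$
where the stochastic integral is a Skorokhod integral.

**Theorem 11.** *Assume $H\in(1/2,1)$. Then $\widehat G_n=\frac{\lambda n}{\theta v_n}(\theta-\widehat\theta_n)$ is regular with limit $Y^H$. Hence Theorems 4 and 5 apply to $\widehat G$. If $H\le3/4$, then $F=\phi$ and Theorem 6 applies with $\kappa=1$.*

**Proof.** The Skorokhod integral is centered, and it differs from the Young integral $\frac12X_t^2+\theta\int_0^tX_s^2ds$ by a deterministic term [11]. Therefore
$$\int_0^nX_s\,\delta B_s=\theta Q_n+O_*(1),\qquad\int_0^nX_s^2\,ds=\lambda n+O_*(v_n).$$
So $\widehat G$ has the form (15) with $G_n=Q_n/v_n$, and Theorem 10 applies. ∎

For example, take $R_n=1/|X_n|$, which is built from the same observations as $\widehat\theta_n$ and does not converge. Its ordinary empirical measures converge by the ergodic theorem, so $\dim R=0$. Hence the logarithmic empirical law of $\widehat G_n|X_n|$ converges a.s. to the law of $\sqrt\lambda\,Y_0^H|N|$, where $N$ is standard normal and independent of $Y^H$.

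### 4.2 Discrete case

Let $\Delta_n=n^{-\alpha}$, $t_i=i\Delta_n$ and $T_n=n\Delta_n$. The discrete LSE is
$$\widetilde\theta_n=-\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}=\frac{\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2-X_{T_n}^2}{2\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}. \tag{16}$$
Put $s_n=E(X^\circ_{\Delta_n}-X^\circ_0)^2\sim\Delta_n^{2H}$ and $\theta_n^*=s_n/(2\lambda\Delta_n)$.

Theorems 10 and 11 in the arXiv version of [7] center $\widetilde\theta_n$ at $\theta$. Their argument omits the trace term which separates ordinary products from Skorokhod integrals. Under the hypotheses below, our proof shows that $\widetilde\theta_n/\theta_n^*\to1$ a.s., so that $\widetilde\theta_n\to0$. We therefore center at $\theta_n^*$.

**Theorem 12.** *Assume $H\in(1/2,3/4)$ and $\frac1{2H+1}<\alpha<\frac1{4H-1}$. Then*
$$\widetilde G_n=\frac{\lambda T_n}{v_{T_n}}\Big(1-\frac{\widetilde\theta_n}{\theta_n^*}\Big)$$
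*is regular with limit $U^{1-\alpha}$. Hence Theorems 4, 5 and 6 apply to $\widetilde G$, with $F=\phi$ and $\kappa=1-\alpha$.*

**Proof.** By (16), $\widetilde\theta_n/\theta_n^*=A_n/A_n'$, where
$$A_n=\frac{\sum_i(X_{t_i}-X_{t_{i-1}})^2-X_{T_n}^2}{ns_n},\qquad A'_n=\frac1{n\lambda}\sum_iX_{t_{i-1}}^2 .$$
Since $\|X_t-X_s\|_p\le C_p|t-s|^H$,
$$A_n'=1+\frac{Q_{T_n}}{\lambda T_n}+O_*\big(T_n^{-1}+\Delta_n^H\big).$$

Next, $X^\circ_{t_i}-X^\circ_{t_{i-1}}=B_{t_i}-B_{t_{i-1}}-\theta\int_{t_{i-1}}^{t_i}X_s^\circ\,ds$. As a quadratic form, the covariance matrix of these increments is at most twice the sum of the covariance matrices of the two parts. Since $H<3/4$, its Hilbert–Schmidt norm is at most
$$C\big(\sqrt n\,\Delta_n^{2H}+\Delta_nv_{T_n}\big)\le C\sqrt n\,\Delta_n^{2H}.$$
Replacing $X^\circ$ by $X$ changes the sum of squared increments by $O_*(1)$. Hence
$$A_n=1+O_*\big(n^{-1/2}+(n\Delta_n^{2H})^{-1}\big).$$
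We have $T_n/v_{T_n}\asymp\sqrt{T_n}$. By the assumptions on $\alpha$, each of the four error terms, multiplied by $\sqrt{T_n}$, is a negative power of $n$. Thus $\widetilde G$ has the form (15) with $G_n=Q_{T_n}/v_{T_n}$. Theorem 10 with $\kappa=1-\alpha$ completes the proof. ∎

## References

[1] E. Azmoodeh, I. Nourdin (2019). Almost sure limit theorems on Wiener chaos: the non-central case. *Electron. Commun. Probab.* 24.

[2] B. Bercu, I. Nourdin, M. Taqqu (2010). Almost sure central limit theorems on the Wiener space. *Stochastic Process. Appl.* 120, 1607–1628.

[3] I. Berkes, E. Csáki (2001). A universal result in almost sure central limit theory. *Stochastic Process. Appl.* 94, 105–134.

[4] R. N. Bhattacharya (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60, 185–201.

[5] P. Breuer, P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13, 425–441.

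[6] G. A. Brosamler (1988). An almost everywhere central limit theorem. *Math. Proc. Cambridge Philos. Soc.* 104, 561–574.

[7] P. Cénac, K. Es-Sebaiy (2012). Almost sure central limit theorems for random ratios and applications to LSE for fractional Ornstein–Uhlenbeck processes. arXiv:1209.0137.

[8] J. L. Doob (1953). *Stochastic Processes.* Wiley.

[9] T. E. Duncan (1970). On the calculation of mutual information. *SIAM J. Appl. Math.* 19, 215–220.

[10] H. Furstenberg (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1, 1–49.

[11] Y. Hu, D. Nualart (2010). Parameter estimation for fractional Ornstein–Uhlenbeck processes. *Statist. Probab. Lett.* 80, 1030–1038.

[12] Y. Hu, D. Nualart, H. Zhou (2019). Parameter estimation for fractional Ornstein–Uhlenbeck processes of general Hurst parameter. *Stat. Inference Stoch. Process.* 22, 111–142.

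[13] T. Kamae (1973). Subsequences of normal sequences. *Israel J. Math.* 16, 121–149.

[14] M. T. Lacey, W. Philipp (1990). A note on the almost sure central limit theorem. *Statist. Probab. Lett.* 9, 201–205.

[15] P. Lezaud (2001). Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM Probab. Stat.* 5, 183–201.

[16] R. S. Liptser, A. N. Shiryaev (2001). *Statistics of Random Processes I.* Second edition, Springer.

[17] P. Major (1976). The approximation of partial sums of independent RV's. *Z. Wahrsch. Verw. Gebiete* 35, 213–220.

[18] K. McGoff, A. B. Nobel (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* 48; numbering as in arXiv:1611.06173.

[19] I. Nourdin, G. Peccati (2010). Universal Gaussian fluctuations of non-Hermitian matrix ensembles: from weak convergence to almost sure CLTs. *ALEA* 7, 341–375.

[20] G. Rauzy (1976). Nombres normaux et processus déterministes. *Acta Arith.* 29, 211–225.

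[21] P. Schatte (1988). On strong versions of the central limit theorem. *Math. Nachr.* 137, 249–256.

[22] P. C. Shields (1979). Almost block independence. *Z. Wahrsch. Verw. Gebiete* 49, 119–123.

[23] H. Takahashi (2011). Algorithmic analogies to Kamae–Weiss theorem on normal numbers. arXiv:1106.3153.

[24] M. S. Taqqu (1979). Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. Verw. Gebiete* 50, 53–83.

[25] C. A. Tudor (2008). Analysis of the Rosenblatt process. *ESAIM Probab. Stat.* 12, 230–257.

[26] K. Venkat, T. Weissman (2012). Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inform. Theory* 58, 6264–6281.

[27] Q. Wu (2012). Almost sure central limit theory for self-normalized products of sums of partial sums. *J. Appl. Math.*, Article ID 329391.
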